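# Tuning Derivative Droop One Bus at a Time: Small-Signal Stability and the Value of Coordination under Uniform Line Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**—Derivative droop, a reduced-order model of a damper winding, offsets the destabilizing effect of line dynamics. Saba and Groß proposed that a unit choose its derivative gain by maximizing its own relative stability margin. This work asks what happens when all units do so independently. We consider the frequency dynamics, linearized at zero power flow, of a network with uniform $R/X$ ratio. Its buses are filtered proportional-derivative (PD) droop converters or reduced-order synchronous condensers, with nonnegative derivative gains. Two such units can be unstable together even if both margins are arbitrarily large. We prove that this cannot happen to margin-maximizing units: however heterogeneous, they form a stable network whenever each margin exceeds the local connectivity. We then determine the order of what the rule gives up. For a fixed $R/X$ ratio and filter time constants bounded away from zero, coordinating the gains on a known network of $N$ buses raises the admissible coupling strength by a factor of at most $O(N^{1/3})$. Star networks of condensers attain this order. Under the same assumptions, a large factor $\kappa$ forces a sensitivity peak that is exponential in $\kappa^3$.

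## I. Introduction

Grid-forming converters are supplied by many manufacturers, and each typically tunes its controls without knowing which devices will be connected nearby. When the units are electrically close, their frequency controls can interact with the line dynamics and become unstable. Saba and Groß [1] showed that a derivative droop term, which they interpret as an emulated damper winding, counteracts this effect. They introduced a relative stability margin that depends only on the unit and the $R/X$ ratio, and they suggested selecting the derivative gain that maximizes it. This raises two questions. Is it safe for every manufacturer to follow this rule independently? How much better could an operator do by choosing all gains together?

Existing bus-level stability conditions fall into three groups. For homogeneous bus dynamics, the network decouples into modes and explicit conditions are available [2]. For general heterogeneous dynamics, the conditions in [1], [3]–[5] require all frequency responses to respect a common convex region or half plane, and [6] searches numerically for a common multiplier. This shared object must be agreed on, and the margin does not determine it. Finally, [7] gives sufficient parametric conditions for heterogeneous filtered droop control. These include voltage dynamics but no derivative term. None of these results says whether independently optimized units are compatible.

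Less is known about the second question. Deliberately unequal gains can improve decay rates in vehicle platoons [8] and in swing equation models of power grids [9]. The worst-case cost of designing controllers from local model data has been studied for linear quadratic control [10]. We are not aware of any bound on how far coordinated gains can move the stability limit imposed by line dynamics.

In this work, we answer both questions for the PD droop and condenser models of [1], with uniform $R/X$ ratio and nonnegative derivative gains. Our contributions are the following:

1. We compute the margin-maximizing gain in closed form, and we show that no fixed safety factor turns the margin into a certificate for arbitrarily tuned units.
2. We prove that for margin-maximizing units the margin alone is a certificate, with a constant that cannot be improved (Theorem 1).
3. For filter time constants bounded away from zero, we bound the benefit of coordination by the cube root of the number of buses, and by the cube root of the logarithm of the sensitivity peak (Theorem 2).
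4. We show that networks of condensers attain both bounds up to constants (Theorem 3).

Section II presents the model. Section III analyzes local tuning, and Sec. IV analyzes coordinated tuning. The lemmas are proved in the appendix.

## II. Power System Model

This section recalls the model of [1], which is linearized at zero power flow with constant voltage magnitudes. Time is measured in units of $1/\omega_0$, where $\omega_0$ is the nominal frequency.

### A. Network and Bus Dynamics

Let $L$ be the susceptance Laplacian of a connected Kron-reduced network with $N\ge2$ buses. The local connectivity of bus $n$ is $\gamma_n:=2L_{nn}$, and $L\preceq\operatorname{diag}\{\gamma_n\}$.

**Assumption 1 (Uniform $R/X$ ratio).** All lines have the same ratio $\rho>0$. The power injections are therefore $p=\mu(s)L\theta$, where
$$\mu=1/P,\qquad P(s):=s^2+as+c,\qquad a:=2\rho,\qquad c:=1+\rho^2 .$$

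**Assumption 2 (Derivative droop).** Each bus obeys $s\theta_n=-g_n(s)p_n$, where
$$g_n(s)=\frac{1+\xi_ns}{J_n(s+\sigma_n)},\qquad J_n>0,\quad\sigma_n\ge0,\quad\xi_n\ge0 .$$

A PD droop converter with droop $m_p$, filter time constant $T_p>0$ and derivative gain $\xi_{\rm C}$ has $J=\omega_0T_p/m_p$, $\sigma=1/(\omega_0T_p)$ and $\xi=\omega_0\xi_{\rm C}$. The reduced-order condenser with inertia constant $H$ has $J=2H\omega_0$ and $\sigma=0$. We regard $J_n$ and $\sigma_n$ as given and $\xi_n$ as tunable.

### B. Closed-loop Model

Let $G:=\operatorname{diag}\{g_n\}$ and $\mathbf J:=\operatorname{diag}\{J_n\}$. The characteristic polynomial is $\chi:=\det F$, where
$$F(s):=sP(s)\operatorname{diag}\{J_n(s+\sigma_n)\}+\operatorname{diag}\{1+\xi_ns\}L .$$
It has degree $4N$. By the matrix-tree theorem, its lowest-order term is a positive multiple of that of $s\sum_nJ_n(s+\sigma_n)$. The root at the origin is thus simple if some $\sigma_n>0$ and double otherwise. It represents a common shift of the angles and, in the second case, of the frequencies. We call the system *stable* if every nonzero root of $\chi$ has negative real part.

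The relative stability margin of [1] is $M(g):=\omega_{\rm c}/|\mu(j\omega_{\rm c})g(j\omega_{\rm c})|$, where $\omega_{\rm c}>0$ is the frequency at which $\mu g$ has phase $-90^\circ$. Equivalently, $M(g)$ is the gain $\lambda>0$ for which $sP+\lambda g$ has a nonzero imaginary zero. The proof of Lemma 1 shows that there is at most one such gain. If there is none, we set $M(g):=0$.

## III. Stability under Local Tuning

This section first computes the optimal gain. It then shows that margins fail as certificates in general but succeed for optimally tuned units.

### A. The Margin-maximizing Gain

With $k=\lambda/J$, the numerator of $sP+\lambda g$ is
$$s^4+(a+\sigma)s^3+(c+a\sigma)s^2+(c\sigma+k\xi)s+k. \tag{1}$$
Define
$$v:=\frac{c+a\sigma}{2},\qquad u_0:=\frac{c\sigma}{a+\sigma},\qquad u^\star:=\max\{v,u_0\},\qquad k^\star:=u^\star(2v-u^\star).$$

**Lemma 1.** *For $k>0$, the polynomial (1) is Hurwitz if and only if $k<M(g)/J$. Over $\xi\ge0$, the margin has the unique maximizer and maximum*
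$$\xi^\star(\sigma)=\max\Big\{0,\ \frac{(a+\sigma)v-c\sigma}{v^2}\Big\},\qquad M^\star=Jk^\star(\sigma)>0,$$
*and at the maximizer $\omega_{\rm c}^2=u^\star$.*

We call a bus *locally tuned* if $\xi_n=\xi^\star(\sigma_n)$.

**Remark 1.** For $\sigma=0$, we obtain $\xi^\star=4\rho/(1+\rho^2)$ and $M^\star=Jc^2/4$. If $\rho<1/\sqrt{15}$, this gain lies below the value $1/\sqrt c$ at which the sweep suggested in [1] begins. For the 60 Hz example of [1] with $\rho=0.1$ and $T_p=1.5$ s, the optimum is $\xi_{\rm C}\approx1.04$ ms. Its margin is about $1.7$ times the margin at $3$ ms.

### B. Margins of Arbitrarily Tuned Units

**Proposition 1.** *For every $\rho>0$ and $B>0$, some two-bus system satisfying Assumptions 1 and 2 has $M(g_n)>B\gamma_n$ at both buses and a root in the open right half plane.*

*Proof.* Join two buses by a unit susceptance, so that $\gamma_n=2$. For small $\epsilon>0$, let $\sigma_1=0$, $\sigma_2=\epsilon^4$, $\xi_2=0$, and
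$$J_1^{-1}=\epsilon^3(c-\epsilon^2-\epsilon^3),\qquad \xi_1J_1^{-1}=a\epsilon^3-\epsilon^6,\qquad J_2^{-1}=\epsilon^5+\epsilon^{10}.$$
Substitution shows that $E:=s^2P+sg_1+sg_2$, and hence $\chi$, vanishes at $s=j\epsilon^{3/2}$. Since $a/\xi_1=c-\epsilon^2+O(\epsilon^3)$, solving for the imaginary roots of (1) gives
$$M(g_1)=J_1\frac a{\xi_1}\Big(c-\frac a{\xi_1}\Big)\sim\frac1\epsilon,\qquad M(g_2)=J_2u_0(2v-u_0)\sim\frac{c^2}{a\epsilon}.$$
At the root, $E'(s)=2cs+O(\epsilon^3)$, so $ds/d\xi_1=-(1+o(1))/(2cJ_1)$. Fixing a small $\epsilon$ and decreasing $\xi_1$ slightly proves the claim. ∎

### C. Margins of Locally Tuned Units

Let $\mathbf M:=\operatorname{diag}\{M_n^\star\}$, and define the *coupling index*
$$\kappa:=\lambda_{\max}(\mathbf M^{-1}L)\le\max_n\gamma_n/M^\star_n .$$
It does not depend on the gains actually used.

**Lemma 2.** *If all buses are locally tuned, then for each $s=j\omega$ with $\omega>0$ there is a real-linear map $\ell:\mathbb C\to\mathbb R$ such that $\ell(sP)>0$ and $\ell(sP+M_n^\star g_n)\ge0$ for all $n$.*

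In other words, the common half plane that [1], [3], [5] impose as a hypothesis is produced by the optimization itself. We combine this with the convexity argument of [3], [4].

**Theorem 1 (Local tuning is safe).** *Under Assumptions 1 and 2, suppose that every bus is locally tuned. If $\kappa<1$, and in particular if $\gamma_n<M_n^\star$ for all $n$, then the system is stable. If all $\sigma_n$ are equal, then $\kappa<1$ is also necessary.*

*Proof.* If all $\sigma_n$ are equal, so are all $\xi_n$. Then $\chi/\det\mathbf J$ is the product of the polynomials (1) over the eigenvalues $k$ of $\mathbf J^{-1}L$, the largest of which is $\kappa k^\star$. Both claims follow from Lemma 1 in this case.

In general, let $\kappa<1$ and suppose that $F(s)\theta=0$ with $s=j\omega$, $\omega>0$ and $\theta\neq0$. Then $sP\theta+GL\theta=0$, so $L\theta\ne0$. Multiplying by $\theta^*L/(\theta^*L\theta)$ gives
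$$\Big(1-\sum_nt_n\Big)sP+\sum_nt_n(sP+M_n^\star g_n)=0,\qquad t_n:=\frac{|(L\theta)_n|^2}{M_n^\star\,\theta^*L\theta}.$$
Because $\sum_nt_n\le\kappa<1$, this contradicts Lemma 2. Hence $\chi$ has no nonzero imaginary root.

Now move each $\sigma_n$ linearly to $\max_l\sigma_l$. Keep every bus locally tuned, and adjust $J_n$ to keep $M_n^\star$ fixed. The index $\kappa$, the degree of $\chi$, and the multiplicity of its root at the origin do not change, and no other root meets the imaginary axis. The final system is stable, so the original one is too. ∎

**Remark 2.** No choice of gains improves this bus-level threshold. For two buses with the same $J$ and $\sigma$, the polynomial $\chi$ has the factor (1) with $k=\gamma_1/J$ and $\xi=(\xi_1+\xi_2)/2$. By Lemma 1, this system is never stable if $\gamma_1\ge M^\star$.

## IV. The Value of Coordinated Tuning

An operator who knows a larger network can do better. By Theorem 1, local tuning stabilizes $tL$ for $0<t<1/\kappa$, and for equal $\sigma_n$ it stabilizes no other multiple. We therefore measure the benefit of coordination by how large $\kappa$ can be in a stable system.

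### A. Upper Bounds

Define the sensitivity
$$S:=(I+X)^{-1},\qquad X(s):=\frac{\mu(s)}sL^{1/2}G(s)L^{1/2}.$$
It maps a disturbance added to the bus angles to the resulting angles, both weighted by $L^{1/2}$. The Woodbury identity gives $S=I-L^{1/2}F^{-1}\operatorname{diag}\{1+\xi_ns\}L^{1/2}$, so $\chi S$ is a polynomial matrix. For real $s>0$ we have $X\succeq0$ and $\|S\|\le1$, so $S$ has no pole at the origin.

In a stable system, $S$ is therefore analytic on the closed right half plane. There it is bounded by the sensitivity peak $\|S\|_\infty:=\sup_\omega\|S(j\omega)\|\ge1$.

**Lemma 3.** *Given $\rho>0$ and $\bar\sigma\ge0$, there are a constant $C$ and a compact set $K\subset\{\Re s\ge1\}$ such that every stable system with all $\sigma_n\le\bar\sigma$ satisfies*
$$\lambda_{\max}(\mathbf J^{-1}L)^3\le C\big(1+\log^+\max_K\|S\|\big)$$
*and $\|S(j\omega)\|\le2$ for $|\omega|\ge C$.*

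The exponent has an informal interpretation. Large unstable roots of (1) lie near $\arg s=\pi/4$ if the proportional term dominates, and near $\arg s=\pi/3$ if the derivative term dominates. Keeping the sector between these rays free of poles out to radius $R$ costs a sensitivity that is exponential in $R^{12}$, because the sector has opening $\pi/12$. The coupling strength associated with that radius is $R^4$.

**Lemma 4.** *Given $r,\delta>0$, there is a constant $C$ such that every stable system satisfies $\|S(s)\|\le C^N$ whenever $|s|\le r$ and $s$ is at distance at least $\delta$ from all nonzero roots of $\chi$.*

**Theorem 2 (Limits of coordination).** *Under Assumptions 1 and 2, let $\sigma_n\le\bar\sigma$ for all $n$. If the system is stable for some gains $\xi_n\ge0$, then*
$$\kappa^3\le C\min\{N,\ 1+\log\|S\|_\infty\},$$
*where $C$ depends only on $\rho$ and $\bar\sigma$.*

*Proof.* We have $\kappa\le\lambda_{\max}(\mathbf J^{-1}L)/\min_{[0,\bar\sigma]}k^\star$. In Lemma 3, bound $\max_K\|S\|$ either by $\|S\|_\infty$ or by Lemma 4 with $\delta=1$. ∎

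Thus, under any fixed limit on the sensitivity peak, local tuning is within a constant factor of the best coordinated tuning, for every topology and size.

### B. Networks Attaining the Bounds

Connect $N$ condensers to a common collector through susceptances $b_n>0$ with $\sum_nb_n=1$. Eliminating the collector gives $L=\operatorname{diag}\{b_n\}-bb^\top$. Let $k_n:=b_n/J_n$, ordered so that $k_1\ge k_2\ge\cdots$, and let $q_n:=s^2P+k_n(1+\xi_ns)$. Then $\mathbf J^{-1}F=\operatorname{diag}\{q_n\}-(q_n-s^2P)_n\,b^\top$, and the matrix determinant lemma gives
$$\chi=\det\mathbf J\cdot s^2P\cdot\Pi,\qquad\Pi:=\sum_nb_n\prod_{l\ne n}q_l. \tag{2}$$
The matrix $\mathbf J^{-1/2}L\mathbf J^{-1/2}$ is a rank-one perturbation of $\operatorname{diag}\{k_n\}$. Interlacing therefore gives
$$\kappa\ge4k_2/c^2. \tag{3}$$

We use the variable $z:=s+\rho/2$ and the polynomial
$$W(z):=\big(z^2+\tfrac12-\tfrac{\rho^2}4\big)^2=\big(s^2+\rho s+\tfrac12\big)^2=s^2P+\rho s+\tfrac14 .$$
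Call $q=W+\alpha+\beta z$ *admissible* if $\alpha,\beta\ge0$. Any admissible $q_n$ and any weights $b_n$ as above are realized by
$$k_n=\tfrac14+\alpha_n+\tfrac\rho2\beta_n,\qquad\xi_n=(\rho+\beta_n)/k_n,\qquad J_n=b_n/k_n. \tag{4}$$

**Lemma 5.** *For $m$ admissible quartics and nonnegative weights summing to one, $\Pi$ has at most $2(m-1)$ zeros in $\Re z>0$. If all $\alpha_n>0$, it has exactly $m-1$ zeros in the open first quadrant.*

Taking $m=2$ and $q_1=q_2$ shows that an admissible quartic with $\alpha,\beta>0$ has exactly one zero in the open first quadrant, and that this zero is simple. Let $\Omega$ be the set of these zeros. Solving $W(z)+\alpha+\beta z=0$ for real $\alpha$ and $\beta$ shows that
$$\Omega=\{z:\ \Re z>0,\ \Im z>0,\ \Im W(z)<0<\Im(W(z)/z)\}, \tag{5}$$
and that $\Omega$ is homeomorphic to the quadrant $\alpha,\beta>0$.

The zeros of $W$ satisfy $\Re z<\rho/2$. We can therefore fix small $\alpha_0,\beta_0>0$, with $\alpha_0+\beta_0<1$, such that the zero $z_0\in\Omega$ of $q_0:=W+\alpha_0+\beta_0z$ has $\Re z_0<\rho/2$. Let $\Gamma_N$ be the boundary of the triangle $\{\alpha,\beta\ge0,\ \alpha+\beta\le N\}$.

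**Lemma 6.** *For every $N\ge2$, there are $N$ points $(\alpha_n,\beta_n)\in\Gamma_N$ and weights $b_n>0$ summing to one such that $\sum_nb_n/q_n$ vanishes to order $N-1$ at $z_0$.*

**Lemma 7.** *Any such choices satisfy $\liminf_{N\to\infty}k_2/N^{1/3}>0$.*

Lemma 6 places every root that could be unstable at one fixed stable location and its conjugate. Lemma 7 shows that this is only possible if some units are coupled far beyond their own margins.

**Theorem 3 (Both bounds are attained).** *For every $\rho>0$, there are $C,\delta>0$ with the following property. For every $N\ge2$, some star network of $N$ condensers with gains $\xi_n>0$ has all its nonzero roots in $\Re s\le-\delta$ and satisfies*
$$\max\{N,\ 1+\log\|S\|_\infty\}\le C\kappa^3 .$$

*Proof.* Build the network from Lemma 6 and (4). Then $\Pi$ vanishes to order $N-1$ at $z_0$ and at $\bar z_0$. By Lemma 5, its other zeros have $\Re z\le0$. By (2), the first claim holds with $\delta=\rho/2-\Re z_0$.

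Lemma 7, the bound $k_2\ge1/4$, and (3) give $N=O(\kappa^3)$. Lemma 4 and the last assertion of Lemma 3 give $\log\|S\|_\infty=O(N)$. ∎

Under local tuning, the same networks are stable only after all susceptances are divided by more than $\kappa$. By Theorem 2, however, their coordinated designs have sensitivity peaks exponential in $N$. They establish sharpness and are not practical designs.

## V. Conclusion

This paper examined the rule that each unit maximize its own relative stability margin. For filtered PD droop converters and reduced-order condensers on lines with uniform $R/X$ ratio, the rule turns the margin into a stability certificate, which it is not for general gains. With filter time constants bounded away from zero, the largest possible benefit of coordination is of order $N^{1/3}$. It is bounded independently of $N$ once the sensitivity peak is limited.

The constants in Theorems 2 and 3 are not optimized. The model omits voltage dynamics, nonzero power flows, inner control loops and turbine dynamics. The uniform $R/X$ ratio also matters, because a locally tuned condenser loses its entire margin if $\rho/(1+\rho^2)$ doubles. Whether margins optimized over a range of $R/X$ ratios remain certificates is not addressed here.

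## Appendix: Proof of Lemmas

### Proof of Lemma 1

Let $u:=(c\sigma+k\xi)/(a+\sigma)$. For $k>0$, the Routh criterion shows that (1) is Hurwitz if and only if $u(2v-u)-k>0$. It has a root $j\omega\neq0$ if and only if $u(2v-u)-k=0$ and $\omega^2=u$.

As a function of $k$, the expression $u(2v-u)-k$ is a concave polynomial that is nonnegative at $0$ and tends to $-\infty$. Either it is negative for all $k>0$, or it has one positive zero and changes sign there. This proves the first claim.

A crossover value $u\in(0,2v)$ has margin $Jk$ with $k=u(2v-u)$. It is produced by $\xi=((a+\sigma)u-c\sigma)/k$, which is nonnegative if and only if $u\ge u_0$. Since $u_0<2v$, the unique maximizer is $u=\max\{v,u_0\}$. ∎

### Proof of Lemma 2

Let $x:=\omega^2$. For each bus, write $u:=u^\star$ and $u':=2v-u>0$. By Lemma 1,
$$Z:=sP+M^\star g=\frac{(s^2+u)(s^2+(a+\sigma)s+u')}{s+\sigma}.$$
For $\eta\in\mathbb R$, let $\ell(Z):=(\eta-1)\Re Z+a\,\Im Z/\omega$. Direct calculation gives $\ell(sP)=a(c-\eta x)$ and
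$$\ell(Z)=\frac{\sigma u'+ax}{\sigma^2+x}\,(u-x)(\eta-\psi),\qquad\psi:=\frac{(a+\sigma)(c-u)}{\sigma u'+ax}.$$
Let $\eta$ be the largest of $\eta_0:=(c-x)/x$ and the values $\psi$ of the buses with $u>x$. We must show that $\eta<c/x$, and that $\psi\ge\eta$ at every bus with $u<x$. We use the identity
$$x(a+\sigma)(c-u)-(c-x)(\sigma u+ax)=(x-u)(c\sigma+ax). \tag{6}$$

There are two types of buses.

- **Type I** has $u=u'=v$. By (6), $\psi-\eta_0$ has the sign of $x-u$.
- **Type II** has $u=u_0>v$, which is equivalent to
$$\sigma(c-a\sigma)>a(c+a\sigma). \tag{7}$$
Here $(a+\sigma)(c-u)=ac$ and $\psi=c/(\sigma^2+u+x)$. Since $u'<u$, (6) again gives $\psi\ge\eta_0$ if $u<x$.

Hence $\eta$ equals either $\eta_0$ or the value $\psi$ of a type II bus with $u>x$. In both cases $\eta<c/x$. If $\eta=\eta_0$, the proof is complete.

It remains to show that $\psi_1\ge\psi_2$ whenever $u_1<x<u_2$ and bus 2 has type II. Because $u^\star$ increases with $\sigma$, we have $\sigma_1<\sigma_2$. If bus 1 also has type II, the claim follows from the formula for $\psi$.

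Otherwise $u_1=v_1$, and the numerator of $\psi_1$ is $D:=(a+\sigma_1)(c-a\sigma_1)/2$. By (7), $c-a\sigma_1>c-a\sigma_2>a^2$. Thus $D>0$ and $2D-ac=\sigma_1(c-a^2-a\sigma_1)\ge0$. The difference $\psi_1-\psi_2$ has the sign of the left side below, and $u_2>x>v_1$ gives
$$\begin{aligned}D(\sigma_2^2+u_2+x)-c(\sigma_1v_1+ax)&\ge D\sigma_2^2+(2D-ac)v_1-c\sigma_1v_1\\&=\tfrac12(a+\sigma_1)\big[(c-a\sigma_1)\sigma_2^2-a\sigma_1(c+a\sigma_1)\big].\end{aligned}$$
The bracket decreases in $\sigma_1$, and by (7) it is positive at $\sigma_1=\sigma_2$. ∎

### Proof of Lemma 3

The proof combines a Phragmén–Lindelöf argument, of the kind used in Keldysh's completeness theorem [11], with a Bode-type integral. All constants depend only on $\rho$ and $\bar\sigma$.

Write $X=\sum_nx_nA_n$, where $A_n:=L^{1/2}e_ne_n^\top L^{1/2}/J_n\succeq0$ and
$$x_n(s):=\frac{1+\xi_ns}{sP(s)(s+\sigma_n)}=\frac{1+\xi_ns}{s^4}\big(1+O(1/|s|)\big).$$
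For $s=re^{j\vartheta}$ with $0\le\vartheta\le\pi/2$ and large $r$, uniformly in $\xi_n\ge0$,
$$|x_n|\ge\frac1{2r^4},\qquad\arg x_n\in[-4\vartheta-C/r,\ -3\vartheta+C/r]. \tag{8}$$

Let $R^4:=\lambda_{\max}(\mathbf J^{-1}L)=\lambda_{\max}(\sum_nA_n)$, and let $\phi$ be a corresponding real unit eigenvector of $\sum_nA_n$. Set $y:=S\phi$ and $f:=\phi^\top y$. Then $\bar f=\|y\|^2+\sum_nx_n\,y^*A_ny$, while $\|y\|\ge|f|$ and $\sum_ny^*A_ny\ge R^4|f|^2$. Consequently, if (8) holds and $1,x_1,\dots,x_N$ lie in a sector of opening $\pi-2\delta$, then
$$|f(s)|\le\frac1{\sin\delta\,\big(1+R^4/(2r^4)\big)}. \tag{9}$$

*Step 1: Outside the critical sector.* Let $\Sigma:=\{\pi/4\le\arg s\le\pi/3\}$, whose axis has direction $d:=e^{j7\pi/24}$. Let $s$ lie in the closed first quadrant at angular distance $\delta$ from $\Sigma$. Suppose that $\operatorname{dist}(s,\Sigma)=r\sin\delta\ge r_0$, where the constant $r_0$ is large enough that (8) holds and $C/r\le\delta/2$.

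If $\vartheta<\pi/4$, the arguments of $1,x_1,\dots,x_N$ lie in $[-\pi+7\delta/2,\ \delta/2]$. If $\vartheta>\pi/3$, they lie in $[-\delta/2,\ \pi-5\delta/2]$ modulo $2\pi$. In both cases, (9) gives $|f(s)|\le|s|/\operatorname{dist}(s,\Sigma)$.

Set $\hat s:=s+\tau d$ with $\tau\sin(\pi/24)=r_0$. The convex cone $\Sigma$ contains the disc of radius $r_0$ about $\tau d$. Hence $\hat s\notin\Sigma$ implies $\operatorname{dist}(s,\Sigma)\ge\max\{r_0,\operatorname{dist}(\hat s,\Sigma)\}$. Since $|s|\le|\hat s|$, every $s$ in the closed first quadrant satisfies
$$|f(s)|\le|\hat s|/\operatorname{dist}(\hat s,\Sigma)\quad\text{if }\hat s\notin\Sigma. \tag{10}$$

*Step 2: Inside the critical sector.* Substitute $\hat s=r_1d\,\zeta^{-1/12}$ for $0<|\zeta|\le2$ and $|\arg\zeta|\le\pi$. Choose the constant $r_1$ so large that $\Re s\ge1$ throughout, and that (8) holds with $C/r\le\pi/12$ for $r\ge r_1$. For $\Re\zeta<0$, the bound (10) and the inequality $\sin\varphi\le12\sin(\varphi/12)$ give $|f|\le12|\zeta|/|\Re\zeta|$.

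Let $K$ be the set of $s$ with $1/2\le|\zeta|\le2$. Put $\Lambda:=4+\log^+\max_K|f|$ and $\epsilon:=1/\Lambda$. On the half disc $\{|\zeta+\epsilon|<1,\ \Re\zeta>-\epsilon\}$, slit along $[-\epsilon,0]$, consider the bounded analytic function
$$h:=\frac{\epsilon f}{\zeta+2\epsilon}.$$
On the diameter, $|\zeta+2\epsilon|=|\zeta|$, so $|h|\le12$. The same bound holds on both sides of the slit, and $h\to1/2$ as $\zeta\to0$. On the semicircle, $|h|\le e^\Lambda$.

The harmonic function $\frac4\pi\Re\arctan(\zeta+\epsilon)$ is nonnegative on the half disc and equals one on the semicircle. By the maximum principle,
$$\log|h|\le\log12+\tfrac4\pi\Lambda\,\Re\arctan(\zeta+\epsilon).$$
For $|\zeta|\le\epsilon$, the right side is bounded by an absolute constant and $|f|\le3|h|$. In the directions of $\hat s$ not covered by the substitution, (10) gives $|f|\le1/\sin(\pi/24)$. By conjugate symmetry,
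$$|f(s)|\le C\quad\text{for }\Re s\ge0,\ |s|\ge r_2:=r_1\Lambda^{1/12}. \tag{11}$$

*Step 3: A sensitivity integral.* Integrate $(1-f)s^{-1/2}$ around the boundary of $\{\Re s>0,\ |s|>r_2\}$. Since $1-f$ decays at least as fast as $|s|^{-3}$, Cauchy's theorem and (11) give
$$\int_{r_2}^\infty\Im\big[e^{j\pi/4}(1-f(j\omega))\big]\,\omega^{-1/2}\,d\omega\le Cr_2^{1/2}. \tag{12}$$

For $\omega\ge r_1$, (8) gives $\arg x_n(j\omega)\in[-\pi/12,7\pi/12]$. Thus $|w^*(I+X)w|\ge\|w\|^2/2$ for all $w$, which proves $\|S(j\omega)\|\le2$. Moreover, $1-f=y^*Xy+\|Xy\|^2$, so the integrand in (12) is nonnegative.

For $r_2\le\omega\le R/2$, (9) with $\delta=\pi/6$ gives $|f|\le1/4$. The integrand is therefore at least $0.4\,\omega^{-1/2}$ on this interval. Hence (12) implies $R\le Cr_2$, that is, $R^{12}\le C\Lambda$. ∎

### Proof of Lemma 4

Let $\tilde\chi$ be $\chi$ with its root at the origin divided out. For unit vectors $w,w'$, the function $U:=\tilde\chi\,w^*Sw'$ is a polynomial of degree at most $4N$. For $t\in[1,2]$, comparing linear factors gives
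$$|U(t)|\le|\tilde\chi(t)|\le\big(1+(r+2)/\delta\big)^{4N}|\tilde\chi(s)|.$$
Bernstein's lemma on polynomial growth [12] gives $|U(s)|\le C_r^{4N}\max_{[1,2]}|U|$ for $|s|\le r$, where $C_r$ depends only on $r$. Dividing by $|\tilde\chi(s)|$ proves the claim. ∎

### Proof of Lemma 5

The polynomial $W$ is nonnegative on both coordinate axes. If all $\alpha_n>0$, then $\Re q_n>0$ on the imaginary axis and on the positive real axis. Hence $\Pi=\prod_lq_l\cdot\sum_nb_n/q_n$ does not vanish there.

Deform all $q_n$ linearly to $W+1$. The monic polynomial $\Pi$ becomes $(W+1)^{m-1}$, which has $m-1$ zeros in each open quadrant. This proves both claims when all $\alpha_n>0$. The upper bound extends to $\alpha_n\ge0$ by continuity of the zeros. ∎

### Proof of Lemma 6

Let $m:=N-1$, and let $\mathcal B$ be the compact space of probability measures on the unit circle with at most $m$ atoms. We use a theorem of Carathéodory [13]: the moments $(\int w^i\,d\nu)_{i=1}^m$ of all probability measures on the circle fill a convex body in $\mathbb C^m$ with the origin in its interior, and the moment map is a bijection from $\mathcal B$ onto the boundary of this body. It is therefore a homeomorphism onto that boundary, and it is not null-homotopic in $\mathbb C^m\setminus\{0\}$. Related topological uses of this theorem appear in [14].

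The map $(\alpha,\beta)\mapsto q(z_0)$ is an affine bijection onto $\mathbb C$ that sends the interior point $(\alpha_0,\beta_0)$ of the triangle to $0$. For each $|w|=1$, there is thus a unique quartic $q_w$ on $\Gamma_N$ with $q_w(z_0)=-r(w)\bar w$ and $r(w)>0$. It depends continuously on $w$. For $0<t\le1$, define
$$f_{\nu,t}(y):=\int\frac{t\,d\nu(w)}{\big((1-t)q_0+tq_w\big)(z_0+ty)},$$
and let $\Psi_t(\nu)\in\mathbb C^m$ collect its first $m$ Taylor coefficients at $y=0$. For $\nu\in\mathcal B$, we have $\Psi_t(\nu)\ne0$. Otherwise, a polynomial $\Pi$ formed from $m$ admissible quartics would have $m$-fold zeros at $z_0$ and $\bar z_0$, contrary to Lemma 5.

This homotopy extends continuously to $t=0$, where
$$f_{\nu,0}(y)=\int\frac{d\nu(w)}{q_0'(z_0)y-r(w)\bar w},\qquad q_0'(z_0)\ne0 .$$
For $\nu\in\mathcal B$, this is a nonzero rational function whose numerator has degree at most $m-1$. Its first $m$ coefficients therefore do not all vanish, and this remains true while $r$ is deformed linearly to $1$. For $r=1$, the coefficients are $-q_0'(z_0)^{i-1}\int w^i\,d\nu$ for $i=1,\dots,m$. Hence $\Psi_1|_{\mathcal B}$ is not null-homotopic in $\mathbb C^m\setminus\{0\}$.

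The maps $\nu\mapsto\Psi_1((1-t)\nu+t\delta_1)$, where $\delta_1$ is the unit mass at $w=1$, contract $\Psi_1|_{\mathcal B}$ to a constant. One of them must therefore vanish somewhere. The resulting measure has at most $N$ atoms and cannot lie in $\mathcal B$, so it has exactly $N$. Its atoms and masses are the required points and weights. ∎

### Proof of Lemma 7

Suppose that $k_2=o(N^{1/3})$ along a subsequence, and let $R^4:=(k_2N^{1/3})^{1/2}$. Then $R\to\infty$, $k_2=o(R^4)$ and $R^{12}=o(N)$. By (4), for large $N$ and all $n\ge2$, we have $\alpha_n=o(R^4)$ and $\alpha_n+\beta_n<N$. In particular, $\alpha_n\beta_n=0$.

Rescale the weights so that $\sum_nb_n/q_n(R)=1$. Let $f_1$ be the sum of $b_n/q_n$ over those $n\ge2$ with $\beta_n=0$, and let $f_2$ be the sum over the remaining $n\ge2$. Define
$$\Phi(z):=\frac{q_1(z)}{q_1(R)(1+z/R)^4}\sum_n\frac{b_n}{q_n(z)}.$$
Then $\Phi(R)=1/16$. For $\Re z\ge0$, we have $|1+z/R|\ge\max\{1,|z|/R\}$, so the prefactor has modulus at most $2$ for large $R$. Since $b_1/q_1(R)\le1$,
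$$|\Phi|\le1+2|f_1|+2|f_2|. \tag{13}$$

*Step 1: Boundedness.* Let $y$ range over a compact subset of the sector $|\arg y|<\pi/3$. Uniformly in $y$ and $n\ge2$,
$$q_n(Ry)/q_n(R)=y\,(t_ny^3+1-t_n)+o(1),\qquad t_n:=R^3/(R^3+\beta_n).$$
This is bounded away from zero, because $y^3\notin(-\infty,0]$. For large $N$, the functions $f_1(Ry)$, $f_2(Ry)$ and $\Phi(Ry)$ are therefore analytic and uniformly bounded there.

*Step 2: Decay.* By (5), $f_1$ and $f_2$ are analytic on $\Omega$, where $\Im f_1\ge0$ and $\Im(zf_2)\le0$. Hence
$$D:=(f_1+j)(zf_2/R-j)(1+R/z)$$
satisfies $|D|\ge\max\{1,|f_1|,|f_2|\}$ on $\Omega$, and (13) gives $|\Phi/D|\le5$. Let $\mathcal G$ be the Green function of the simply connected domain $\Omega$ with pole $z_0$. Since $\Phi$ vanishes to order $N-1$ at $z_0$, the Schwarz lemma gives
$$|\Phi|\le5|D|\,e^{-(N-1)\mathcal G}\quad\text{on }\Omega. \tag{14}$$

Take $\Sigma$ and $d$ from the proof of Lemma 3. On $\tau d+\Sigma$, the angle $\arg z$ lies at least $\tau\sin(\pi/24)/|z|$ inside $[\pi/4,\pi/3]$, while $\arg W=4\arg z+O(|z|^{-2})$. For a large fixed $\tau$, (5) thus gives $\tau d+\Sigma\subset\Omega\setminus\{z_0\}$.

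The variable $\zeta:=(z/d-\tau)^{12}$ maps the interior of this sector onto the right half plane, where $\mathcal G$ is positive and harmonic. Harnack's inequality gives $\mathcal G\ge C^{-1}\Re\zeta/|1+\zeta|^2$. For each $y$ in the interior of $\Sigma$, it follows that $\liminf R^{12}\mathcal G(Ry)>0$.

Since $R^{12}=o(N)$, Step 1 and (14) give $\Phi(Ry)\to0$ for all such $y$. By Step 1 and Vitali's theorem, this convergence extends to $y=1$. This contradicts $\Phi(R)=1/16$. ∎
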